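\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ent}{ent}

\begin{document}

\title{\textbf{On Achieving the Capacity of a Staggered CDMA Downlink with Trivial Receivers in Polynomial Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomly spread CDMA downlink with bounded noise is considered, in which each mobile detects its symbols by the sign of its matched filter output. The base station must then transmit metastable states of a Hopfield network, and the rates predicted for this channel have so far relied on exhaustive search. It is proved that exhaustive search becomes unnecessary once the base station staggers the users' symbol clocks. For binary long spreading codes, the capacity is determined at every load and every noise bound, and every smaller rate is achieved by an encoder that runs in time polynomial in the number of users. An arbitrarily small fraction of the symbols carries no information. With high probability all other symbols are detected correctly under every admissible noise, and each user reads its message from fixed parities of its own hard decisions. The result covers the regime in which the noise may exceed the signal amplitude. No choice of delays gives a higher rate. Efficient encoding without delays is not settled here.
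\end{abstract}

\section{Introduction}
In a code-division multiple-access (CDMA) downlink, computation is cheap at the base station and expensive at the mobile. It is therefore natural to ask how much information can be delivered when the mobile has only a matched filter and a slicer, and the base station alone deals with the interference.

Shental, Kanter and Weiss~\cite{SKW0,SKW} studied this question for binary inputs of equal power. They observed that the words which survive hard decisions are metastable states of a Hopfield network, and they evaluated the mean number of such words by the method of Gardner~\cite{Gardner} (see also~\cite{TA}). The resulting rates are substantial. Two things were missing for a coding theorem. The typical number of codewords was assumed to agree with the mean. More importantly, codewords could be found only by enumeration, and~\cite{SKW} ends by asking for a tractable way to produce them.

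Later work gave reasons for pessimism. When the noise may exceed the signal amplitude, a codeword is a local optimum with a gap at every spin. For random graphs and the Sherrington--Kirkpatrick model, the largest possible gap was found in~\cite{MSS,DGZ} by nonconstructive arguments that rely on numerical verification. Huang and Sellke~\cite{HS} then proved that low-degree polynomial algorithms cannot find even one gapped state of the latter model.

In this paper we show that the difficulty can be removed by timing. We let the base station delay each user's symbol clock by a fraction of a symbol period. The signatures remain random and of full length, and the power, bandwidth and load are unchanged. We allow an arbitrarily small fraction of idle symbols, and we let each user compute fixed parities of its hard decisions. For this channel we prove a coding theorem at all loads and noise bounds. An explicit function bounds the rate of every encoder, under any delays, and a polynomial-time encoder approaches it. The function is the saddle value of the exponent in~\cite{SKW}, although the saddle point given there must be corrected when noise is present.

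Several of the tools are borrowed. Staggering makes the signature matrix banded, which is the spatial coupling of~\cite{KRU}. Coupling is known to help multiuser \emph{detection}~\cite{TTK,TS}, and we use a potential function as in~\cite{YJNP}. Its benefit for \emph{search} was studied by the cavity method in~\cite{HMU}. The closest precursor of our encoder is the decimation scheme of Aref, Macris and Vuffray~\cite{AMV} for lossy compression, which is supported by simulations and cavity computations. We drive the encoder by martingale increments, following Montanari~\cite{Mon}, in the spirit of stochastic localization~\cite{AMS}. What is particular to this channel is that each symbol is both a variable and a constraint, so the order parameter is a matrix. The key step is an inequality showing that every nontrivial fixed point of the matrix recursion has negative potential whenever the capacity is positive. No step of the proof is numerical.

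Section~\ref{sec:model} defines the staggered channel. Section~\ref{sec:cap} derives its capacity and constructs the encoder. Section~\ref{sec:res} discusses the result, and Section~\ref{sec:con} concludes.

Our notation is as follows. Logarithms are natural, and $\ent(\cdot)$ is the binary entropy function. The variable $G$ is standard normal, with density $\phi$ and distribution function $\Phi$, and $\mathsf M=\phi/\Phi$. The symbol $\preceq$ is the positive semidefinite order, and $e_1,e_2$ is the standard basis of $\mathbb R^2$. We write w.h.p.\ for ``with probability tending to one as the number of users grows''.

\section{Channel Model}\label{sec:model}
There are $K$ users and $N$ chips in a symbol period. The load $\beta=K/N=1/\alpha$ is a fixed rational number. To avoid rounding, $K\to\infty$ along the multiples of a suitable integer.

A period is divided into $w$ \emph{slots} of $N/w$ chips. Each user is given a delay of $0,\dots,w-1$ slots and then receives $T$ consecutive symbols $\pm1$. This makes a \emph{frame} of $T+1$ periods. Every symbol is spread over its $N$ chips by its own signature, with independent equiprobable entries $\pm1/\sqrt N$ (long codes). Let $S$ be the $(T+1)N\times KT$ matrix whose columns are the signatures, placed in time. By the standard bound for matrices with independent bounded entries, $\|S\|=O(1)$ w.h.p.

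If $\vx\in\{\pm1\}^{KT}$ is sent, the matched filter output for symbol $i$ is
\begin{equation}
h_i+\mathsf n_i,\qquad \mathbf h=S^{\top}S\vx,\qquad |\mathsf n_i|\le\kappa .
\end{equation}
We call symbol $i$ \emph{safe} if $x_ih_i>\kappa$. The sign of the output is then $x_i$, whatever the noise. For $w=1$ a frame consists of $T$ uses of the synchronous channel of~\cite{SKW}, with the power normalized to one.

\begin{definition}
A rate $\mathsf R>0$ is \emph{achievable} if, for every $\epsilon>0$, there are constants $w$, $n$ and $T\ge1/\epsilon$ and a scheme of the following kind, using $n$ frames with independent signatures.
\begin{enumerate}
\item The delays, and a set of at most $\epsilon KT$ \emph{idle} symbols in each frame, are fixed in advance.
\item An encoder that knows the signatures maps the users' independent uniform messages, of total size at least $\mathsf RKn(T+1)$ nats, to the symbols.
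\item W.h.p.\ every symbol that is not idle is safe, and each user's message equals a fixed function of its own non-idle symbols.
\end{enumerate}
The rate is \emph{efficiently achievable} if, in addition, these functions are linear over $GF(2)$ and the encoder runs in time polynomial in $K$.
\end{definition}

The encoder may be randomized. Time counts operations on real numbers and random draws.

\section{Asymptotic Capacity}\label{sec:cap}
We first define the capacity formula and prove the converse. We then describe how the encoder's knowledge of one symbol evolves, and show that this knowledge can move through a frame in small steps. This yields a sampler of nearly safe words. Finally we load the messages and remove the remaining violations.

\subsection{The Saddle Point}
For $\rho>0$ and $t'\in\mathbb R$ put
\begin{gather*}
J(\rho)=\tfrac12\big(\rho-\alpha-\alpha\log(\rho/\alpha)\big),\qquad d(\rho)=(\rho-\kappa\alpha)/\sqrt\rho,\\
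g(\rho,t')=\log2\Phi(t')+\tfrac12\big(d(\rho)-t'\big)^2-J(\rho),
\end{gather*}
and define
\begin{equation}\label{eq:C}
C=C(\beta,\kappa)=\max_{\rho>\kappa\alpha}\ \min_{t'}\ g(\rho,t').
\end{equation}

The function $t'+\mathsf M(t')$ is the mean of $t'+G$ conditioned to be positive. It increases from $0$ to $\infty$, with derivative $1-\mathsf M(t')(t'+\mathsf M(t'))>0$. Hence for $d>0$ the minimum
\[
\cE(d)=\min_{t'}\{\log2\Phi(t')+\tfrac12(d-t')^2\}=\min_z\{\log2\Phi(d-z)+\tfrac12z^2\}
\]
is attained where $t'+\mathsf M(t')=d$. The second form shows that $\cE$ is concave and increasing. Also $\cE\le\log2$ and $\cE(0+)=-\infty$. Finally, $\cE(d)\le d^2/2$, with equality at $d_0=\mathsf M(0)$.

It follows that $\cE(d(\rho))-J(\rho)$ is strictly concave in $\sqrt\rho$ and has a unique maximizer. The function $C$ is continuous, and it is nonincreasing in $\kappa$. The choice $\rho=\max(d_0^2,\alpha)$ shows that $C(\beta,0)>0$.

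Write $(r^2,t)$ for the optimal pair in~\eqref{eq:C}, and set $M=\mathsf M(t)$, $\tau=\kappa\alpha/r$, $\lambda=t+\tau$ and $k=tM$. Both partial derivatives of $g$ vanish at this pair, which gives
\begin{gather}
r=\lambda+M,\qquad r^2-\alpha=M(r+\tau),\qquad \alpha=\lambda^2+k,\label{eq:saddle}\\
C=\log2\Phi(t)-\lambda M+\frac k2+\frac\alpha2\log\frac{r^2}\alpha .\label{eq:Cexp}
\end{gather}
We assume $C>0$ from now on, except in Proposition~\ref{prop:conv} and the final theorem.

\begin{lemma}\label{lem:t}
If $0<d(\rho)\le d_0$, then $g(\rho,0)<C$. In particular $t>0$.
\end{lemma}
\begin{proof}
The function $g(\rho,0)=\kappa^2\alpha^2/2\rho+\frac\alpha2\log(e\rho/\alpha)-\kappa\alpha$ is convex in $\log\rho$, and its limit as $d(\rho)\downarrow0$ is at most $0$. So it suffices to consider the point $\rho_1$ where $d=d_0$. There $g(\cdot,0)$ is tangent to $\cE(d)-J$, whence $g(\rho_1,0)\le C$. Equality would make $\rho_1$ a stationary point of $g(\cdot,0)$, and convexity would give $C\le0$. Thus $d(r^2)>d_0$, that is, $t>0$.
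\end{proof}

\subsection{The Converse}
A staggered word may put different energies into different slots. The next lemma shows that this does not help.

\begin{lemma}\label{lem:mult}
There are continuous functions $\vartheta,P\ge0$ on $(0,\infty)$ with $P+\vartheta^2/2\rho\le J+C$ such that, for every finite list of values of $\rho$,
\begin{equation}\label{eq:mult}
\log2\Phi\big((\bar\rho-\bar\vartheta-\kappa\alpha)/\sqrt{\bar\rho}\,\big)\le\bar P .
\end{equation}
Here bars denote averages over the list.
\end{lemma}
\begin{proof}
We choose $\vartheta$ and $P$ convex. By Jensen's inequality it is then enough to treat a single $\rho$. The tangent to $J+C$ at $\rho_0=\alpha e^{2C/\alpha}$ passes through the origin. Let $\hat J$ equal this tangent on $(0,\rho_0]$ and $J+C$ beyond.

Suppose $r^2\le\rho_0$. Take $\vartheta=M\rho/r$ and $P=J+C-\vartheta^2/2\rho$. By~\eqref{eq:saddle}, $2J'(\rho_0)\ge2J'(r^2)\ge M^2/r^2$, so $P\ge0$. The left side of~\eqref{eq:mult} minus the right side is
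\begin{equation}\label{eq:diff}
g\big(\rho,\,d(\rho)-\vartheta(\rho)/\sqrt\rho\,\big)-C .
\end{equation}
Since $M<r$, this is concave in $\sqrt\rho$. It vanishes with its derivative at $r^2$, so it is nonpositive.

Suppose $r^2>\rho_0$. Since $\hat J(r^2)=\log2\Phi(t)+M^2/2$, the number $c=M^2/2\hat J(r^2)$ lies in $(0,1)$. Take $\vartheta=(2c\rho\hat J)^{1/2}$ and $P=(1-c)\hat J$. The function $\vartheta$ is $C^1$ and is linear up to $\rho_0$. Beyond $\rho_0$, the condition $\vartheta''\ge0$ reads $(1+\log(\rho/\rho_0))^2\le2\rho/\alpha-1$. This holds because $\rho_0\ge\alpha$ and $(1+z)^2\le2e^z-1$ for $z\ge0$.

Let $\Theta$ be the inverse of $\log2\Phi$, extended by $+\infty$ on $[\log2,\infty)$. The claim is that $\rho-\kappa\alpha\le\vartheta+\sqrt\rho\,\Theta(P)$. The function $\Theta(P)$ is convex and nonnegative and vanishes at $0$, so the right side is convex. The two sides are tangent at $r^2$, because~\eqref{eq:diff} again vanishes there with its derivative.
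\end{proof}

\begin{proposition}\label{prop:conv}
Fix any $\beta,\kappa,w,T$ and $\epsilon\le1/2$, and any delays. W.h.p.\ the number $\mathcal N$ of words with at most $\epsilon KT$ unsafe symbols satisfies
\[
\frac{\log\mathcal N}{KT}\le\max(C,0)+\ent(\epsilon)+(\epsilon+2/T)\log2+o(1).
\]
\end{proposition}
\begin{proof}
We may assume $C>0$; otherwise lower $\kappa$ until $C$ is positive and arbitrarily small. We bound the mean of $\mathcal N$ on the event $\|S\|=O(1)$. Only the chips of periods $2,\dots,T$ are used. Each of them is covered by exactly $K$ symbols. Fix a set $I$ consisting of the unsafe symbols and of the first and last symbol of each user. There are at most $e^{KT\ent(\epsilon)}$ choices.

\emph{Heavy chips.} Let $\mathbf m=S\vx$, and call chip $\mu$ heavy if $|m_\mu|>K^{1/4}$. There are $O(\sqrt K)$ heavy chips, so their positions and values can be fixed at a cost $e^{o(K)}$. Condition on their rows of $S$. They now add to $\alpha h_i$ a term $\omega_i$ that does not depend on $\vx$. In the remaining rows the entries $\tilde S_{\mu i}=x_iS_{\mu i}$ have the same law for every $\vx$. With sums over the remaining chips of slot $a$, put
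\[
\rho_a=\frac{\alpha^2w}N\sum_\mu m_\mu^2,\qquad \zeta_{ai}=\alpha\sum_\mu m_\mu\Big(\tilde S_{\mu i}-\frac{m_\mu}K\Big).
\]
Then $\sum_i\zeta_{ai}=0$. A symbol $i\notin I$ is safe exactly when $x_i\omega_i+\sum_a\zeta_{ai}+\bar\rho>\kappa\alpha$, where the sum and the bar run over its $w$ slots.

For $\theta<1/2$ we have $\E e^{\theta\alpha m_\mu^2}\to(1-2\theta)^{-1/2}$, by the central limit theorem and sub-Gaussian tails. Hence $(\rho_a)$ obeys a large deviation upper bound with exponent $\frac Kw\sum_aJ(\rho_a)$. Since $J$ tends to infinity at $0$ and $\infty$, we may confine the $\rho_a$ to a compact subset of $(0,\infty)$.

\emph{Decoupling.} Condition on $\mathbf m$. If a row of $\tilde S$ has $j$ positive entries, draw $j'$ from the binomial law with parameters $K$ and $j/K$. Flip $|j'-j|$ uniformly chosen entries of the appropriate sign. The new entries are independent, with means $m_\mu/K$. Define $\zeta'_{ai}$ from them, with the same $\mathbf m$.

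Given $S$, an entry is flipped with probability $O(K^{-1/2})$. Its mean change is $-c_\mu(\tilde S_{\mu i}-m_\mu/K)$, with $c_\mu=O(K^{-1/2})$. As the rows are treated independently and $\|S\|=O(1)$, we get $\E[\|\zeta'-\zeta\|_2^2\mid S]=O(\sqrt K)$. So with conditional probability at least $1/2$, each $\sum_i\zeta'_{ai}$ is $O(K^{3/4})$, and all but $O(K^{3/4})$ of the safety conditions hold for $\zeta'$ up to an error $K^{-1/8}$. Adding the exceptions to $I$ costs $e^{o(K)}$.

\emph{Tilting.} On this event we may insert the factor $\exp(-\sum_{a,i}\zeta'_{ai}\vartheta(\rho_a)/\rho_a)=e^{o(K)}$. The $\zeta'_{ai}$ are independent. Each is a sum of independent centered terms of size $O(K^{-1/4})$, with total variance $\rho_a/w+o(1)$. By exponential tilting and the Berry--Esseen theorem, a symbol $i\notin I$ contributes, uniformly,
\[
\exp\big(\overline{\vartheta^2/2\rho}\big)\Big[\Phi\big((\bar\rho-\bar\vartheta-\kappa\alpha+x_i\omega_i)/\sqrt{\bar\rho}\,\big)+o(1)\Big].
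\]
For $i\in I$ the bracket is $1+o(1)$, and slots outside periods $2,\dots,T$ contribute nothing to the exponent.

Now $\Phi(z+\omega)+\Phi(z-\omega)\le\max(1,2\Phi(z))$. By Lemma~\ref{lem:mult}, the sum over $\vx$ of the product of all contributions is therefore at most
\[
2^{|I|}\exp\Big(\frac Kw\sum_a\big(J(\rho_a)+C\big)+o(K)\Big).
\]
Averaging over $\mathbf m$ cancels the terms $J(\rho_a)$. Markov's inequality completes the proof.
\end{proof}

\subsection{One Symbol and One Chip}\label{sec:local}
For $\sigma>0$ let $f(z)$ be proportional to $1/(1+e^{-(z+t)/\sigma})$, with $\E f(G)=1$. For $\sigma=0$ let $f=\mathbf 1_{(-t,\infty)}/\Phi(t)$. Keeping $t$ and $\tau$, redefine
\[
M=\E[Gf(G)],\qquad k=\E[(1-G^2)f(G)],\qquad\lambda=\sqrt{\alpha-k},\qquad r=\lambda+M .
\]
These numbers are continuous in $\sigma$ and have their former values at $\sigma=0$. We take $\sigma$ so small that they are all positive. Put
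\begin{equation}\label{eq:AB}
A=\begin{pmatrix}k&\lambda\\ \lambda&-1\end{pmatrix},\quad
B=\begin{pmatrix}-k&M\\ M&1\end{pmatrix},\quad\text{so}\quad
A+B=\begin{pmatrix}0&r\\ r&0\end{pmatrix},\quad
\alpha A^{-1}=\begin{pmatrix}1&\lambda\\ \lambda&-k\end{pmatrix}.
\end{equation}

The state of knowledge about a symbol is a $2\times2$ matrix $Q\succeq0$ with $V=1-Q_{11}\ge0$. Let $\PP_Q$ be the law of $(x,y,\eta)\in\{\pm1\}\times\mathbb R^2\times\mathbb R$ with density
\begin{equation}\label{eq:PQ}
\tfrac12e^{xy_2-Q_{22}/2}f(\xi),\qquad\xi=x(y_1+\sqrt V\eta)-Q_{12},
\end{equation}
relative to counting measure times $N(0,Q)\times N(0,1)$. A Gaussian shift shows that $\xi$ has density $f\phi$ and that
\begin{equation}\label{eq:mom}
\E[xy_2]=Q_{22}+MQ_{12},\qquad\E\eta^2=1-Vk .
\end{equation}

Let $L_Q(x,y)$ be the average of~\eqref{eq:PQ} over $\eta$, and let $Z_Q=\sum_xL_Q$. With derivatives taken in $y$, define
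\[
u=\nabla\log Z_Q,\qquad H=\nabla^2\log Z_Q,\qquad F(Q)=\E uu^\top,\qquad\psi(Q)=\E\log Z_Q\ge0 .
\]
A bullet marks the same quantities formed from $L_Q$. Thus $u_2=\E[x|y]$, $u^\bullet_2=x$ and $u=\E[u^\bullet|y]$. The difference $\cH(Q)=\psi-\psi^\bullet$ is the conditional entropy of $x$ given $y$.

For $\Delta\succeq0$ with $\Delta_{11}\le V$, one checks that $L_Q(x,y)=\E L_{Q+\Delta}(x,y+N(0,\Delta))$. Let $Q$ move along an increasing segment, and let $W$ be a Brownian motion with covariance $dQ$. By the formulas of Girsanov and It\^o, the diffusion
\begin{equation}\label{eq:sde}
dy=dQ\,u+dW
\end{equation}
preserves the $\PP_Q$-law of $y$, and $du=H\,dW$. At any time we may \emph{fix} the symbol. This means drawing $x$ from $\PP_Q(\cdot|y)$ and using $u^\bullet$ in place of $u$ afterwards. The process $u$ remains a martingale across this step. Since $\nabla^2Z_0(0)=B$, we obtain
\begin{equation}\label{eq:ids}
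\E H=B-F,\qquad dF=\E[H\,dQ\,H],\qquad d\psi=\tfrac12\tr(F\,dQ),
\end{equation}
and the same identities with bullets. For $\sigma=0$ we use these facts only when $V>0$.

Let $\sigma>0$. Then $f'/f$ and $f''/f$ are bounded, and so are $u,H,u^\bullet,H^\bullet$. Hence $F$ and $F^\bullet$ are increasing and Lipschitz along increasing segments, and $\cH$ is decreasing. Moreover
\[
0\preceq F\preceq F^\bullet\preceq F^{\max}=\begin{pmatrix}\E[f'(G)^2/f(G)]&M\\ M&1\end{pmatrix},
\]
with $F^\bullet=F^{\max}$ when $V=0$.

The state of knowledge about a chip is a matrix $0\preceq\Gamma\preceq F^{\max}$. For such a matrix $(A+\Gamma)_{11}>0\ge(A+\Gamma)_{22}$. If the last entry vanishes, then $(A+\Gamma)_{12}=r$. So $\det(A+\Gamma)<0$, and the functions
\[
\cQ(\Gamma)=\alpha A^{-1}-\alpha(A+\Gamma)^{-1},\qquad
\chi(\Gamma)=\tfrac\alpha2\big[\tr(A^{-1}\Gamma)-\log\det(\mathrm{Id}+A^{-1}\Gamma)\big]
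\]
are smooth. Differentiation shows that $\cQ$ is increasing and that $d\chi=\frac12\tr(\cQ\,d\Gamma)$. Also $\cQ(\Gamma)_{11}\le1$, with equality when $\Gamma_{22}=1$.

\subsection{Fixed Points}
We call $Q$ a \emph{fixed point} if $Q=\cQ(\Gamma)$ with $\Gamma=F(Q)$. Its \emph{potential} is
\[
\cU=\psi(Q)+\chi(\Gamma)-\tfrac12\tr(\Gamma Q).
\]
The point $Q=0$ is fixed and has potential zero. To compare the other fixed points with it we use the following inequality. It says that the cheapest way to split a Gaussian into two clusters is the symmetric one.

\begin{lemma}\label{lem:two}
Let $Y$ have a density and finite variance, and let $x=\pm1$ be a nonconstant function of $Y$. Let $D(Y)$ be the relative entropy of $Y-\E Y$ with respect to $G$, and let $\mathsf V=\Cov(x,Y)^2/\Var x$. If $t'>0$, $d=t'+\mathsf M(t')$ and $\theta=t'/d$, then
\[
D(Y)\ge\tfrac\theta2\mathsf V+\tfrac{1-\theta}2d^2-\cE(d).
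\]
Equality forces $\E x=0$.
\end{lemma}
\begin{proof}
Center $Y$ and put $c_x=\theta\,\E[Y|x]$. Then $\frac\theta2\mathsf V=\E[c_xY-c_x^2/2\theta]$. The Gibbs variational inequality gives
\[
\tfrac\theta2\mathsf V-D(Y)\le\Lambda:=\log\E\max_\pm e^{c_\pm G-c_\pm^2/2\theta}.
\]
We maximize $\Lambda$ over all $(c_+,c_-)$. With $z=|c_+-c_-|/2$ and $\omega=(1-1/\theta)(c_++c_-)/2$, a shift of $G$ yields
\[
\Lambda=\log\E e^{z|G|+\omega G}-\frac{z^2}{2\theta}-\frac{\omega^2}{2(1-\theta)} .
\]
This is positive for $\omega=0$ and small $z>0$, and it is nonpositive for $z=0$. Its upper limit at infinity is at most $0$, because $e^\Lambda\le\sum_\pm e^{-(1/\theta-1)c_\pm^2/2}$. So the maximum is attained at a stationary point with $z>0$.

Let $\langle\cdot\rangle$ denote expectation under the tilt $e^{z|G|+\omega G}$. Stationarity means that $z=\theta\langle|G|\rangle$ and $\omega=(1-\theta)\langle G\rangle$. Integration by parts gives $\langle G\rangle=z\langle\sign G\rangle+\omega$. Together these say that $\sign G$ and $|G|$ are uncorrelated. But the conditional mean of $\sign G$ given $|G|$ is $\tanh(\omega|G|)$, which is strictly monotone unless $\omega=0$.

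Hence $\omega=0$ and $z/(z+\mathsf M(z))=\theta$. The left side is strictly increasing, so $z=t'$, and $\max\Lambda=\cE(d)-\frac{1-\theta}2d^2$. Equality in the lemma requires $c_+=-c_-\ne0$. Since $Y$ is centered, this gives $\E x=0$.
\end{proof}

At a fixed point put $\ell=\lambda-Q_{12}$, $\hat V=k+Q_{22}$ and $s=\alpha/(V\hat V+\ell^2)$. Inverting the relation $Q=\cQ(\Gamma)$ gives
\begin{equation}\label{eq:fp}
A+\Gamma=s\begin{pmatrix}\hat V&\ell\\ \ell&-V\end{pmatrix},\qquad
\cU=\psi(Q)+\tfrac12\tr(AQ)-\tfrac\alpha2\log s .
\end{equation}
For $V>0$, the matrix $H+e_1e_1^\top/V$ is the conditional covariance of $(\eta/\sqrt V,x)$ given $y$. So~\eqref{eq:AB}, \eqref{eq:ids} and~\eqref{eq:fp} imply
\begin{equation}\label{eq:cov}
\begin{gathered}
\nu:=\E\Var(x|y)=sV,\qquad \E\Cov(x,\eta|y)=\sqrt V(r-s\ell),\\
\E\Var(\eta|y)=1-sV\hat V .
\end{gathered}
\end{equation}
The first identity holds for $V=0$ too, since $\nu=1-\Gamma_{22}$.

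\begin{lemma}\label{lem:hard}
For $\sigma=0$, every fixed point $Q\ne0$ with $V>0$ has $\cU<0$.
\end{lemma}
\begin{proof}
Let $\rho=r^2/s$ and
\[
Y=x(\xi+t)/\sqrt V=\eta+\big(y_1+(\ell-\tau)x\big)/\sqrt V .
\]
Since $\xi>-t$, we have $x=\sign Y$. From~\eqref{eq:cov},
\[
\E\Cov(x,Y|y)=\sqrt V(r-s\tau)=\sqrt\nu\,d(\rho),\qquad
\E\Var(Y|y)=1-\alpha+2r(\ell-\tau)+s\tau^2 .
\]
In particular $d(\rho)>0$. Given $y$, the map $(x,\eta)\mapsto Y$ is one-to-one on the support, with unit Jacobian. The conditional density of $Y$ can therefore be read from~\eqref{eq:PQ}, and
\[
\E D(Y|y)=\tfrac12\E\Var(Y|y)-\tfrac12\E\eta^2+\E[xy_2]-\tfrac12Q_{22}-\log2\Phi(t)-\psi(Q).
\]
Add~\eqref{eq:Cexp} and the formula for $\cU$ in~\eqref{eq:fp}, and use~\eqref{eq:saddle} and~\eqref{eq:mom}. The terms in $\psi$, $V$, $Q_{12}$ and $Q_{22}$ cancel, leaving
\begin{equation}\label{eq:key}
C+\cU+\E D(Y|y)=\frac\alpha2-r\tau+\frac{s\tau^2}2+\frac\alpha2\log\frac\rho\alpha=g(\rho,0).
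\end{equation}

If $d(\rho)\le d_0$, then $\cU<0$ by Lemma~\ref{lem:t}. Otherwise apply Lemma~\ref{lem:two} given $y$, with $d=d(\rho)$. The Cauchy--Schwarz inequality gives $\E\mathsf V\ge d^2$, so $\E D(Y|y)\ge d^2/2-\cE(d)$. By~\eqref{eq:key},
\[
C+\cU\le\cE(d(\rho))-J(\rho)\le C .
\]
Equality forces $s=1$ and $\nu=1$. Then $V=1$, so $Q_{11}=Q_{12}=0$, and $s=1$ gives $Q_{22}=0$.
\end{proof}

\begin{lemma}\label{lem:soft}
There is $\epsilon_0>0$ such that, for $0<\sigma<\epsilon_0$, the only fixed point with $\cU\ge-\epsilon_0$ and $\cH(Q)\ge C/2$ is $Q=0$.
\end{lemma}
\begin{proof}
Otherwise there are nonzero fixed points with $\sigma\to0$, $\liminf\cU\ge0$ and $\cH\ge C/2$. The last condition keeps $\nu$ away from zero, and in particular $V>0$. By~\eqref{eq:cov},
\[
rV=\E\Cov\big(x,\,x(\xi+\lambda)\,\big|\,y\big)=\E[(1-xu_2)(\xi+\lambda)].
\]
The first factor lies in $[0,2]$ and has mean $\nu$. The second is uniformly integrable and converges in law to a positive variable. So $V$ stays away from zero. Since $V\hat V\le\alpha/s\le\alpha/\nu$, the matrices $Q$ are bounded.

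On $\{V>0\}$, the functions $F$ and $\psi$ are jointly continuous in $(\sigma,Q)$ by dominated convergence, because $|\nabla Z_Q|^2/Z_Q=O(e^{|y_2|}/V)$. Every limit point is thus a fixed point for $\sigma=0$ with $\cU\ge0$. By Lemma~\ref{lem:hard}, $Q\to0$.

As $(\sigma,Q)\to0$ we have $H\to B$ in probability. The convergence also holds in $L^2$, since $\eta$ has bounded moments. By~\eqref{eq:ids}, $F(Q)=BQB+o(\|Q\|)$. A limit point $Q'$ of $Q/\|Q\|$ therefore satisfies $Q'=XQ'X^\top$, where
\[
X=\sqrt\alpha A^{-1}B=\frac1{\sqrt\alpha}\begin{pmatrix}M\tau&r\\-kr&M\tau\end{pmatrix}
\]
is evaluated at $\sigma=0$. The eigenvalues of $X$ are complex conjugates, of squared modulus $\det X=M(M+t)<1$. Hence $Q'=0$, a contradiction.
\end{proof}

\subsection{A Traveling Profile}\label{sec:wave}
Put
\[
C_\sigma=\log2-\E[f(G)\log f(G)]-\lambda M+\frac k2+\frac\alpha2\log\frac{r^2}\alpha .
\]
By~\eqref{eq:Cexp}, $C_\sigma\to C$ as $\sigma\to0$. Fix $\sigma\in(0,\epsilon_0)$ with $C_\sigma>C/2$. In this subsection and the next, the constants in bounds such as $O(1/w)$ depend only on $\beta$, $\kappa$ and $\sigma$.

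Divide the users evenly among the $w$ delays. The symbols then form \emph{blocks} of size $K/w$, and block $b$ covers slots $b,\dots,b+w-1$. Let each block $b\in\mathbb Z$ be absent, free or fixed, and accordingly set $F_b=0$, $F(Q_b)$ or $F^\bullet(Q_b)$. One \emph{round} is the update
\begin{equation}\label{eq:round}
\Gamma_a\leftarrow\frac1w\sum_{b=a-w+1}^aF_b,\qquad\text{then}\qquad Q_b\leftarrow\frac1w\sum_{a=b}^{b+w-1}\cQ(\Gamma_a).
\end{equation}
It is monotone in the matrices and in the status of the blocks. Start from zero, with the blocks $b\le0$ fixed and the others free. Let $(Q_b^*,\Gamma_a^*)$ be the increasing limit of the rounds.

\begin{lemma}\label{lem:wave}
The profiles $Q^*$ and $\Gamma^*$ are nonincreasing, with steps $O(1/w)$, and $\cH(Q_1^*)\ge C_\sigma-O(1/w)$. If $w$ is large, then $Q_b^*\to0$ as $b\to+\infty$.
\end{lemma}
\begin{proof}
More generally, make the blocks $b>p$ absent, where $1\le p\le\infty$, and let $(Q_b,\Gamma_a)$ be the limit of the rounds. These profiles are nonincreasing by induction. Their steps are $O(1/w)$ because they are moving averages. Far to the left they equal $\Gamma_-=F^{\max}$ and $Q_-=\cQ(F^{\max})$, from the second round on. Direct substitution gives
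\[
\psi^\bullet(Q_-)+\chi(\Gamma_-)-\tfrac12\tr(\Gamma_-Q_-)=-C_\sigma .
\]

Let $Q_+$ and $\Gamma_+$ be the limits at $+\infty$. After inserting~\eqref{eq:round}, the following sum telescopes:
\[
\sum_b\tr\big(F_b(Q_b-Q_{b+1})\big)+\sum_a\tr\big(\cQ(\Gamma_{a+1})(\Gamma_a-\Gamma_{a+1})\big)=\tr(\Gamma_-Q_-)-\tr(\Gamma_+Q_+).
\]
Up to the square of its step, each nonzero term is twice an increment of $\psi^\bullet$, $\psi$ or $\chi$. The squares sum to $O(1/w)$ by monotonicity. Therefore, uniformly in $p$,
\begin{equation}\label{eq:area}
\cH(Q_1)=C_\sigma+\psi(Q_{p+1})+\chi(\Gamma_+)-\tfrac12\tr(\Gamma_+Q_+)+O(1/w).
\end{equation}

For finite $p$ we have $\Gamma_+=0$ and $\psi\ge0$, so $\cH(Q_1)\ge C_\sigma-O(1/w)$. Exchanging two increasing limits shows that $Q_1\to Q_1^*$ as $p\to\infty$. This proves the entropy bound.

For $p=\infty$, the matrix $Q_+$ is a fixed point. By~\eqref{eq:area} and the entropy bound, its potential is at least $-O(1/w)$. Also $\cH(Q_+)\ge\cH(Q_1^*)$. Lemma~\ref{lem:soft} gives $Q_+=0$ for large $w$.
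\end{proof}

Take $w$ large. As the profile vanishes at $+\infty$ and is constant far to the left, the rounds converge to it uniformly. Choose $j_0$ such that $j_0$ rounds come within $1/w$ of $(Q^*,\Gamma^*)$ at every position.

The encoder uses the following \emph{schedule}. Initially all matrices are zero, the blocks $1,\dots,wT$ are free, and the rest are absent. In stage $p=1,\dots,wT$ we fix block $p$ and then perform $j_0$ rounds. Put $T_0=j_0+4$, and call a block \emph{interior} if it is not among the first or last $wT_0$.

By monotonicity, the state after stage $p$ is at most $(Q^*_{b-p},\Gamma^*_{a-p})$, and further rounds would preserve this bound. The state is also at least the result of $j_0$ rounds started from zero. At interior blocks and their slots, those rounds do not feel the ends of the frame. There the state is thus within $O(1/w)$ of the shifted profile, and this is true for $p=0$ as well. We conclude:
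\begin{enumerate}
\item[(a)] When block $b$ is fixed, $\cH(Q_b)\ge\cH(Q_1^*)\ge C_\sigma-O(1/w)$.
\item[(b)] At interior blocks and their slots, each round changes $Q_b$ and $\Gamma_a$ by $O(1/w)$. The same would hold for an extra round at the end.
\item[(c)] Interior blocks end with $V=0$.
\end{enumerate}

\subsection{Sampling Nearly Safe Words}
Let $S_{ab}$ be the submatrix of $S$ that joins slot $a$ to block $b$. Regard blocks and slots as the vertices of a bipartite graph. Give each vertex a countable supply of independent standard Gaussian vectors. One vector at each block is called its \emph{seed}. A \emph{program} is a fixed finite sequence of coordinatewise polynomial maps and multiplications by matrices $S_{ab}$ or $S_{ab}^\top$. It runs in time $O(K^2)$.

We use the master theorem for such programs, proved for Gaussian matrices in~\cite[Theorem~2.10]{Yang} and for independent entries with bounded normalized moments in~\cite{GY}. It can be stated as follows. At each vertex $v$ take a probability space generated by one Gaussian variable for each vector of the supply, and by independent, separable, infinite-dimensional Gaussian spaces $\mathcal G_{v'v}$, one for each neighbor $v'$. Choose linear isometries $U_{v'v}:L^2(v')\to\mathcal G_{v'v}$. Run the program on random variables, with the replacements
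\begin{equation}\label{eq:op}
S_{ab}\to\frac{\sqrt\beta\,U_{ba}+\beta\,U_{ab}^*}{\sqrt w},\qquad
S_{ab}^\top\to\frac{U_{ab}+\sqrt\alpha\,U_{ba}^*}{\sqrt w}.
\end{equation}
\emph{Then the joint empirical law of the coordinates of the vectors at any vertex converges in probability, with all its moments, to the law of the corresponding random variables.} In~\cite{Yang} the two terms in~\eqref{eq:op} are called $\hat Z$ and $\dot Z$; Gaussian integration by parts identifies $\dot Z$ with the adjoint. The cited statements concern square matrices. Since $\beta$ is rational, $S_{ab}$ can be cut into square pieces.

If $X$ is a program variable, then $U^*X$ is a linear combination of earlier program variables, so $UX$ is a program variable too. Polynomials are dense in Gaussian $L^2$. Hence the $L^2$ closure of the program variables at a vertex is the $L^2$ space of a $\sigma$-field, and the maps $U$ preserve these closures. The same holds if certain seeds may not be used. We can therefore design the sampler with diffusions and approximate it by programs afterwards.

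\emph{The ideal sampler.} Block $b$ carries the diffusion~\eqref{eq:sde}, started at zero, with noise $W_b$ and martingale $u_b$. Slot $a$ carries a Brownian motion $W_a$ with covariance $d\Gamma_a$, and the martingale
\begin{equation}\label{eq:v}
v_a=\sqrt\alpha\int(A+\Gamma_a)^{-1}dW_a,\qquad\E v_av_a^\top=\cQ(\Gamma_a).
\end{equation}
We follow the schedule, moving the matrices linearly within each round.

In round $j$, each block reports the increment $\Delta^ju_b$ since its last report. The slots then advance and report their increments $\Delta^jv_a$, and then the blocks advance. The total increments of the noises in the round are prescribed by
\begin{equation}\label{eq:noise}
\Delta^jW_a=\frac1{\sqrt w}\sum_bU_{ba}\Delta^ju_b,\qquad
\Delta^jW_b=\frac1{\sqrt w}\sum_aU_{ab}\Delta^jv_a,
\end{equation}
with sums over neighbors and $U$ acting on each component. The paths are filled in by Brownian bridges built from unused parts of the supply.

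Martingale increments are orthogonal. By induction, the vectors~\eqref{eq:noise} are therefore Gaussian, are independent of the past at the receiving vertex, and have exactly the covariances required by~\eqref{eq:round}.

To fix block $b$, let $m_b$ be the current second component of $u_b$. Set $x_b=\sign(m_b-\upsilon_b)$, where $\upsilon_b=2\Phi(\text{seed})-1$ is uniform on $[-1,1]$. Note that $m_b$ uses only the seeds of earlier blocks.

\emph{The transmitted signal.} From now on $u_b,v_a,W_a,W_b$ denote final values. The variable $x_b=e_2^\top u_b$ depends on the spaces $\mathcal G_{ab}$ only through the $\Delta^jW_b$. By It\^o's isometry its projection on these spaces is $\sum_je_2^\top\bar H_b^j\Delta^jW_b$, where $\bar H_b^j$ is the time average of $\E H$, or of $\E H^\bullet$, in round $j$. Hence~\eqref{eq:op} gives
\[
\sum_bS_{ab}x_b=\sqrt\beta\,e_2^\top W_a+\beta\sum_je_2^\top\Big(\frac1w\sum_b\bar H_b^j\Big)\Delta^jv_a .
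\]

Let $a$ be a slot of an interior block. By~\eqref{eq:ids}, the matrix in parentheses is $B-\tilde\Gamma$, where $\tilde\Gamma$ lies between the values of $\Gamma_a$ after rounds $j$ and $j+1$. By (b) and the orthogonality of increments, the sum over $j$ differs from $\int e_2^\top(B-\Gamma_a)\,dv_a$ by $O(1/w)$ in $L^2$. Now $e_2^\top(B-\Gamma_a)=re_1^\top-e_2^\top(A+\Gamma_a)$. By~\eqref{eq:v} the terms in $W_a$ cancel, so
\begin{equation}\label{eq:Sx}
\sum_bS_{ab}x_b=\beta r\,e_1^\top v_a+O(1/w).
\end{equation}

\emph{The matched filter.} The same projection argument applies to $v_a$. For an interior block it gives
\[
\sum_aS_{ab}^\top e_1^\top v_a=e_1^\top W_b+\sum_je_1^\top(\alpha A^{-1}-\tilde Q^j)\Delta^ju_b,
\]
where $\tilde Q^j$ lies between the values of $Q_b$ after rounds $j-1$ and $j$. By (b), the sum is $\int e_1^\top(\alpha A^{-1}-Q_b)\,du_b$ up to $O(w^{-1/2})$ in $L^2$. This error includes the last increment of $u_b$, which is never reported.

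Integrate by parts, and use~\eqref{eq:sde} and (c). Up to the same error, the right side becomes
\[
y_1+e_1^\top(\alpha A^{-1}-Q_b)u_b=y_1+\big(\lambda-(Q_b)_{12}\big)x_b=x_b(\lambda+\xi).
\]
Each operator in~\eqref{eq:op} has norm $O(w^{-1/2})$, so the errors in~\eqref{eq:Sx} contribute $O(w^{-1/2})$ in total. The noiseless output $h_b=\sum_aS_{ab}^\top\sum_{b'}S_{ab'}x_{b'}$ thus satisfies
\begin{equation}\label{eq:margin}
x_bh_b=\beta r(\lambda+\xi)+O(w^{-1/2})\quad\text{in }L^2,
\end{equation}
where $\xi$ has density $f\phi$. At $\sigma=0$ the main term exceeds $\beta r(\lambda-t)=\kappa$.

\begin{proposition}\label{prop:samp}
For every $\delta>0$ there are $w$ and $T_0$ with the following property. For every $T$, with the users divided evenly among the delays, an algorithm running in time $O(K^2)$ draws the blocks in order, by the rule $x_i=\sign(m_i-\upsilon_i)$. The $\upsilon_i$ are independent and uniform on $[-1,1]$. The bias $m_i\in[-1,1]$ depends only on $S$, on auxiliary randomness, and on the $\upsilon$'s of earlier blocks. Moreover:
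\begin{enumerate}
\item[(i)] In each block the empirical law of the $m_i$ converges in probability to a law with $\E\ent(\frac{1+m}2)\ge C-\delta$. For several independent runs, the joint empirical law converges to the product law.
\item[(ii)] W.h.p.\ the average of $(\kappa-x_ih_i)_+^2$ over each interior block is at most $\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\sigma$ small and then $w$ large. By (a) and~\eqref{eq:margin}, the ideal sampler satisfies both bounds in expectation, with $\delta/2$ in place of $\delta$.

Approximate each $m_b$ in $L^2$ by a program variable that uses only the seeds of earlier blocks, and clip it to $[-1,1]$. This defines the algorithm. Its signs $\tilde x_b$ are as close to the $x_b$ in $L^2$ as we wish, and the operators~\eqref{eq:op} are bounded. The master theorem gives (i); independent runs can be regarded as a single program.

For (ii), approximate $\tilde x_b$ by a program variable as well. The sign function is bounded and almost surely continuous at $\tilde m_b-\upsilon_b$, where $\tilde m_b$ is the clipped approximation. So the empirical mean square error of this last approximation converges to its mean square error in $L^2$. Now apply the master theorem to the approximation, and use $\|S\|=O(1)$.
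\end{proof}

\subsection{Messages and Exact Detection}
We load the messages by binning, as in Marton's broadcast scheme~\cite{Marton}. Run the sampler in $n$ frames, one block at a time. Consider a position $i$ in block $b$. Its $n$ symbols belong to one user. Given the past they have a known product law $\pi$ on $\{\pm1\}^n$, which we identify with $GF(2)^n$.

Let $\delta<C/2$ and $n_1=\lfloor n(C-2\delta)/\log2\rfloor$. Let $\mathsf H$ be a uniformly random $n_1\times n$ binary matrix. By the leftover hash lemma~\cite{ILL}, the mean variation distance between the law of $\mathsf Hx$ and the uniform law is at most
\[
\pi\big\{x:\pi(x)>e^{-n(C-3\delta/2)}\big\}+e^{-n\delta/4}.
\]
Average this over the limiting law in (i). The result tends to zero as $n\to\infty$, by the law of large numbers. We can thus fix a matrix $\mathsf H_b$ for which the average distance is as small as we please. Such a matrix has full rank.

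Assign a uniform message of $n_1$ bits to position $i$. Take a maximal coupling of this message with $\mathsf H_bx$, where $x\sim\pi$. Given the message, draw $x$ and then the $n$ variables $\upsilon_i$ from their conditional laws. This takes constant time, and it leaves the law of the $n$ runs unchanged.

When the runs are over, go to each position where $\mathsf H_bx$ differs from the message, and overwrite $x$ by any solution. By (i), w.h.p.\ this affects an arbitrarily small fraction of the positions when $n$ is large. Since $\|S\|=O(1)$, property (ii) survives with $2\delta$ in place of $\delta$.

It remains to make every information symbol safe. We do this with a small fraction $q$ of helper users, one period at a time.

\begin{lemma}\label{lem:repair}
For every $\gamma>0$ and every sufficiently small $q>0$ there is $\delta_1>0$, independent of $w$, with the following property. Let $\Sigma$ have $N$ rows and at most $2K$ columns. Let column $i$ have independent entries $\pm1/\sqrt N$ in $l_iN$ given rows, with $l_i\ge1/w$, and zeros elsewhere. Let $S_0$ be an independent $N\times qK$ signature matrix, and put $R=\Sigma^\top S_0$. W.h.p., for every $z$ supported on $\{i:l_i\ge1/2\}$ with $\|z\|_2^2\le\delta_1K$, a randomized polynomial-time algorithm finds $\vx_0\in\{\pm1\}^{qK}$ with $\|R\vx_0-z\|_\infty<\gamma/2$.
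\end{lemma}
\begin{proof}
Let $\|p\|_*=\|(l_ip_i)_i\|_2$ and $\mathcal P=\{p:\|p\|_*=1,\ \|p\|_1\le\theta\sqrt K\}$. If $\E\zeta_i^4=O(l_i^2)$, the inequality $|\zeta|\le\theta^{-1/2}+\theta^{1/2}\zeta^2$ gives
\[
\E\sup_{p\in\mathcal P}\Big|\sum_ip_i\zeta_i\Big|=O(\sqrt{\theta K}).
\]
Apply symmetrization and contraction~\cite{BLM} to the rows of $\Sigma$. It follows that the supremum over $\mathcal P$ of the deviation of $\|\Sigma p\|_1$ from its mean has expectation $O(\sqrt{\theta K})$. Given $\Sigma$, the same argument with the columns of $S_0$ applies to $\|R^\top p\|_1$. The constants depend only on $\beta$. By Khintchine's inequality and the triangle inequality, the two means satisfy
\[
\E\|\Sigma p\|_1\ge\sqrt{N/2}\,\|p\|_*,\qquad \E\big[\|R^\top p\|_1\,\big|\,\Sigma\big]\ge q\beta\|\Sigma p\|_1/\sqrt2 .
\]

The one-sided Efron--Stein inequality~\cite{BLM}, applied entry by entry, bounds the variance of $\inf_{\mathcal P}\|\Sigma p\|_1$ by $4w^2$. It bounds the conditional variance of $\inf_{\mathcal P}\|R^\top p\|_1$ by $4q\beta w^2\|\Sigma\|^2$. So if $\theta$ is small in terms of $q$ and $\beta$, then w.h.p.\ $\|R^\top p\|_1\ge q\sqrt{\beta K}/4$ on $\mathcal P$.

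Choose $\delta_1$ with $8\sqrt{\delta_1}=\min(q\sqrt\beta,\gamma\theta)$. For every $p$ we then have
\[
\|R^\top p\|_1+\tfrac\gamma4\|p\|_1\ge2\sqrt{\delta_1K}\,\|p\|_*\ge p^\top z .
\]
By convex separation, some $\vx'\in[-1,1]^{qK}$ satisfies $\|R\vx'-z\|_\infty\le\gamma/4$. Linear programming finds it.

We round $\vx'$ by the partial coloring theorem of Lovett and Meka~\cite{LM}. It applies to a point of $[-1,1]^{n'}$, vectors $R_i$, and numbers $c_i\ge0$ with $\sum_ie^{-c_i^2/16}\le n'/16$. In randomized polynomial time it moves the point within the cube, so that half of the coordinates come within $K^{-2}$ of $\pm1$. The inner product with $R_i$ changes by at most $c_i\|R_i\|_2$.

Apply this repeatedly to the $n'$ coordinates not yet rounded, with $c_i=4\sqrt{\log(32K/n')}$. By Markov's inequality for fourth moments, w.h.p.\ $\sum_jR_{ij}^4=O(1/K)$ for all $i$. Every row restricted to $n'$ coordinates then has norm $O((n'/K)^{1/4})$. Since $n'$ at least halves at each step, the total change is $O(q^{1/4}\sqrt{\log(1/q)})+o(1)$. This is below $\gamma/4$ for small $q$.
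\end{proof}

We now assemble the scheme. Let $0<\mathsf R<C(\beta,\kappa)$ and $\epsilon>0$. By continuity we can choose $\gamma>0$, then a rational $q<\epsilon/2$ allowed by Lemma~\ref{lem:repair}, and then $\delta\le\delta_1/4$, such that
\[
(1-q)\big[C\big((1-q)\beta,\kappa+\gamma\big)-2\delta\big]>\mathsf R .
\]
Reserve $qK$ helpers, with delay zero and with all their symbols idle. Encode the messages of the other users as above, at load $(1-q)\beta$ and noise bound $\kappa+\gamma$. Declare their first and last $T_0$ symbols idle. If $T$ and then $n$ are large, the idle fraction is at most $\epsilon$ and the rate exceeds $\mathsf R$.

Assign each non-idle symbol $i$ to a period that contains at least half of its chips. In that period put $z_i=x_i(\kappa+\gamma-x_ih_i)_+$, and set all other targets to zero. Each period then has $\|z\|_2^2\le4\delta K$. Apply Lemma~\ref{lem:repair} in each of the periods $1,\dots,T$ of each frame, with $\Sigma$ formed by the pieces of the other users' signatures, and let the helpers transmit $\vx_0$. A symbol meets at most two periods. Its margin therefore ends above $\kappa+\gamma-2(\gamma/2)=\kappa$, so it is safe. Each user recovers its message by applying the matrices $\mathsf H_b$ to its hard decisions.

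In the other direction, a successful scheme sends words that determine the messages and have at most $\epsilon KT$ unsafe symbols per frame. Proposition~\ref{prop:conv} bounds the number of such words, and we may let $\epsilon\to0$. We have reached the main result.

\begin{theorem}
Consider the channel of Section~\ref{sec:model}, with random binary long codes, adjustable delays and an arbitrarily small fraction of idle symbols. Let the load $\beta>0$ be rational, let $\kappa\ge0$, and let $C(\beta,\kappa)$ be given by~\eqref{eq:C}. Every positive rate below $C(\beta,\kappa)$ is efficiently achievable. No rate above $\max(C(\beta,\kappa),0)$ is achievable, whatever the delays and the complexity of the encoder.
\end{theorem}

\section{Results and Discussion}\label{sec:res}
The converse includes $w=1$. So a polynomial-time encoder with staggered clocks approaches every rate that exhaustive search could deliver on the synchronous channel.

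The substitution $a=\rho/\alpha$, $b=1-\kappa-t'\sqrt\rho/\alpha$ turns our $g$ into the exponent $g(a,b,\beta,\kappa)$ of~\cite{SKW}. In these variables~\eqref{eq:saddle} places the saddle point at
\[
b^*=-\kappa M/r .
\]
The value $b^*=0$ used in~\cite{SKW} is therefore correct only for $\kappa=0$.

Capacity curves can be drawn without iteration. For $\lambda\ge t>0$, set $M=\mathsf M(t)$, $\beta=1/(\lambda^2+tM)$ and $\kappa=\beta(\lambda-t)(\lambda+M)$, and read $C$ from~\eqref{eq:Cexp}. At $\beta=1$ this gives about $0.72$ bit per symbol for $\kappa=0$ and $0.19$ bit for $\kappa=1$. The capacity vanishes at $\kappa\approx1.31$, where~\cite{SKW} reports $1.27$.

The range $\kappa>1$ deserves comment. There a symbol cannot overcome the noise by its own amplitude, and the interference must be arranged to help every information symbol. These are gapped states, the kind that low-degree algorithms cannot find in the homogeneous spin glass~\cite{HS}. Staggering lets the encoder reach them gradually. By Lemma~\ref{lem:wave}, fixing one block shifts a profile with small steps by one position, so the matrices in the interior never have to jump. This is exactly what the cancellations leading to~\eqref{eq:margin} require.

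\subsection{Scope of the Result}
The constants $w$, $T$ and $n$, and the length of the program, depend on the gap to capacity. They do not depend on $K$, but we have not bounded them, and they may be very large. The proof uses long codes and delays that are whole numbers of chips.

The helpers receive no information in a single use of the scheme. Repeating it with the helper role rotated gives all users the same rate. The code is not systematic, since a receiver follows its slicer with a fixed number of exclusive-or operations. It needs no soft values and no knowledge of the other users' signatures.

\section{Conclusion}\label{sec:con}
We have determined the capacity of a randomly spread CDMA downlink with sign detectors, bounded noise and adjustable delays, allowing a vanishing fraction of idle symbols. At every load and noise bound, this capacity can be approached by a polynomial-time encoder. For the staggered channel this answers the request in~\cite{SKW} for a replacement of enumeration.

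Two questions remain open. One is the largest rate that efficient encoders can reach when the symbol clocks must stay aligned. The other is whether the encoder's complexity can also be made polynomial in the inverse gap to capacity.

\end{document}
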